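# Almost Navigable Graphs Without Peeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based methods for approximate nearest neighbor search answer a query by walking greedily through a sparse graph on the dataset. Avi and Musco call such a graph $\gamma$-almost navigable if every node has out-edges that make progress toward a $\gamma$ fraction of the other nodes. They prove that average out-degree $4/(1-\gamma)$ always suffices, and that average out-degree $O(1/(1-\gamma))$ can be achieved in near-linear time. Both proofs analyze a "clique peeling" procedure that regroups the unfinished points over logarithmically many rounds.

We prove both theorems without peeling. Existence follows from one application of the pigeonhole principle, with no iteration, and the constant improves from $4$ to $2$. The near-linear time construction becomes a single pass over the data. The pigeonhole argument also shows that the worst-case average degree is $(1+o(1))/(1-\gamma)$ as $\gamma\to1$.

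## 1 Introduction

In approximate nearest neighbor search, we preprocess a set $P$ of $n$ points so that we can quickly find points of $P$ close to a query under a distance function $d$. Many widely used systems, including HNSW [6], DiskANN [8], and NSG [4], store a directed graph on $P$ and follow edges that lead toward the query. Memory use and the cost of each step grow with the degree, so it is natural to ask how few edges a useful search graph can have.

### 1.1 Graph Navigability

A graph is *navigable* if, for every node $v$ and every target $r\neq v$ in $P$, some out-neighbor of $v$ is strictly closer to $r$ than $v$ is. This property is costly. Improving a bound of Diwan et al. [3], Conway et al. [2] showed that $O(n^{3/2})$ edges always suffice, and that many can be necessary [3, 9]. Moreover, building a sparse navigable graph takes essentially quadratic time under the Strong Exponential Time Hypothesis [2].

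Avi and Musco [1] avoid both costs by allowing each node to miss some targets.

**Definition 1** ($\gamma$-Almost Navigable Graph [1]). Given a directed graph $G=(P,E)$ and a node $v$, let
$$C_v=\{r\in P : d(s,r)<d(v,r)\text{ for some }(v,s)\in E\}.$$
We say that $v$ is *satisfied* if $|C_v|\ge\gamma(n-1)$. The graph is *$\gamma$-almost navigable* if all of its nodes are satisfied.

Throughout, $n\ge2$, and a *distance function* is a map $d:P\times P\to\mathbb R^{\ge0}$ with $d(x,r)=0$ exactly when $x=r$. We need neither symmetry nor the triangle inequality.

As in [1, 2], we assume that there are no ties: for each $r$, the values $d(x,r)$, $x\in P$, are distinct. Some assumption of this kind is necessary. If all nonzero distances were equal, every node would need $\gamma(n-1)$ out-edges.

### 1.2 Our Contributions

We give simpler proofs of the two main theorems of [1]. The first is their existence theorem, which we obtain with the constant $2$ in place of $4$.

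**Theorem 1.** *Let $d$ be a distance function on $P$ and let $\gamma\in[0,1)$. Then $P$ has a $\gamma$-almost navigable graph of average out-degree less than $\frac{2}{1-\gamma}$.*

The only earlier proof we know of is the one in [1]. It splits $P$ into cliques and a leftover set, and compares a median with a mean to show that half of each clique is satisfied. It then deletes the out-edges of the other points, regroups those points with the leftovers, and shows that the unfinished set shrinks from round to round.

Our proof, in Section 2.1, needs none of these steps. Whether a node is satisfied depends only on its own out-edges, so it is enough to count the nodes that *cannot* be satisfied with few edges. By pigeonhole, there are fewer than $1/(1-\gamma)$ of them.

The second theorem is the fast construction, with the same guarantees as in [1].

**Theorem 2.** *Let $d$ be a distance function on $P$ that can be evaluated in time $T$, and let $\gamma\in[0,1)$ and $\delta\in(0,1)$. A randomized algorithm running in time $O\big(\frac{nT\log(n/\delta)}{1-\gamma}\big)$ outputs a graph of average out-degree $O\big(\frac1{1-\gamma}\big)$ that is $\gamma$-almost navigable with probability at least $1-\delta$.*

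We prove Theorem 2 in Section 2.2. Our algorithm keeps the sampling test of [1], but it goes through the data once, in blocks, carrying a few points from each block to the next. The contraction estimate, the bound on the number of rounds, and the geometric sum in [1] are replaced by one observation: at most $k$ points can each receive a $1/k$ share of the samples.

Section 2.3, which neither proof needs, shows that the pigeonhole argument also gives the optimal leading constant.

**Ideas from Earlier Work.** The observation behind Claim 3 below is the "power of cliques" of Conway et al. [2, Claim 3.4]. Avi and Musco [1] applied it to almost navigability. We also take from them the ideas of estimating ownership sets by sampling and of joining a few exceptional points to the whole dataset. Keeping a short list of candidates during a pass is familiar from frequent-item algorithms such as that of Misra and Gries [7]. Our contribution is to replace peeling with a direct count in Theorem 1 and a single pass in Theorem 2. Neither proof relies on any cited result.

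## 2 Almost Navigable Graphs

In this section we restate and prove both theorems. Write $\varepsilon=1-\gamma$. For $S\subseteq P$ and $v\in S$, define the *ownership set*
$$U_{S,v}=\Big\{r\in P : v=\operatorname*{arg\,min}_{x\in S}d(x,r)\Big\}.$$
Since there are no ties, the sets $U_{S,v}$, $v\in S$, partition $P$. We use two ways of satisfying a node.

**Claim 3.** *A node $v$ is satisfied if*

*(a) it has an edge to every other point of $P$, or*

*(b) it has an edge to every other point of a set $S\ni v$ with $|U_{S,v}|\le\varepsilon n$.*

*Proof.* In case (a), every $r\ne v$ lies in $C_v$, since $d(r,r)<d(v,r)$. In case (b), every $r\notin U_{S,v}$ lies in $C_v$, since its owner is an out-neighbor of $v$ that is closer to $r$. Thus $|C_v|\ge n-\varepsilon n\ge\gamma(n-1)$. ∎

### 2.1 Bounded Degree by Pigeonhole

**Theorem 1** (restated). *Let $d$ be a distance function on $P$ and let $\gamma\in[0,1)$. Then $P$ has a $\gamma$-almost navigable graph of average out-degree less than $\frac{2}{1-\gamma}$.*

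*Proof.* Let $k=\lceil1/\varepsilon\rceil$. Call a point *expensive* if no choice of at most $k-1$ out-edges satisfies it.

Suppose there were a set $S$ of $k$ expensive points. By pigeonhole, some $v\in S$ has $|U_{S,v}|\le n/k\le\varepsilon n$. By Claim 3(b), the $k-1$ edges from $v$ to the rest of $S$ satisfy $v$, a contradiction.

So at most $k-1$ points are expensive. Join each of them to all other points, and satisfy every remaining point with at most $k-1$ edges. This uses at most $2(k-1)n<2n/\varepsilon$ edges. ∎

### 2.2 Almost Navigable Graphs in One Pass

**Theorem 2** (restated). *Let $d$ be a distance function on $P$ that can be evaluated in time $T$, and let $\gamma\in[0,1)$ and $\delta\in(0,1)$. A randomized algorithm running in time $O\big(\frac{nT\log(n/\delta)}{1-\gamma}\big)$ outputs a graph of average out-degree $O\big(\frac1{1-\gamma}\big)$ that is $\gamma$-almost navigable with probability at least $1-\delta$.*

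The algorithm maintains a set $H$ of points that appear to own a large part of $P$. These play the role of the expensive points above. As usual, we count drawing a random point of $P$ as one operation.

> **Algorithm 1** One-pass construction
>
> **Input:** $P$, $d$, $\gamma$, $\delta$.
> **Output:** A graph on $P$, initially without edges.
>
> 1. Set $k\gets\lceil3/\varepsilon\rceil$, $L\gets\lceil\log_2(2n/\delta)\rceil$, and $H\gets\emptyset$.
> 2. **For** each successive block $B$ of $k$ points of $P$ (the last may be shorter):
>    - (a) Set $S\gets H\cup B$.
>    - (b) Draw $kL$ fresh, independent, uniform samples from $P$. For each $v\in S$, let $X_v$ be the number of samples in $U_{S,v}$.
>    - (c) Set $H\gets\{v\in S: X_v\ge L\}$.
>    - (d) Add edges from each $v\in S\setminus H$ to all other points of $S$.
> 3. Add edges from each $v\in H$ to all other points of $P$.

*Proof of Theorem 2.* The counts $X_v$ sum to $kL$, so $|H|\le k$ and $|S|\le2k$ at all times. There are $\lceil n/k\rceil$ blocks and $H$ starts empty, so in every execution
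$$\sum_{\text{blocks}}|S|\;\le\;n+k\big(\lceil n/k\rceil-1\big)\;\le\;2n.\tag{1}$$

*Correctness.* Each point receives its out-edges exactly once, in Step 2(d) or Step 3. By Claim 3, the output is $\gamma$-almost navigable unless, in some block, a point $v\in S$ has both $|U_{S,v}|>\varepsilon n$ and $X_v<L$.

Fix a block and condition on the samples from earlier blocks, which determine $S$. Let $v\in S$ have $q=|U_{S,v}|/n>\varepsilon$. Then $X_v$ is binomial with parameters $kL$ and $q$, and $qk>3$. Markov's inequality applied to $2^{-X_v}$ gives
$$\Pr[X_v<L]\;\le\;2^L\,\mathbb E\big[2^{-X_v}\big]\;=\;2^L\Big(1-\frac q2\Big)^{kL}\;\le\;\big(2e^{-3/2}\big)^L\;\le\;2^{-L}\;\le\;\frac{\delta}{2n}.$$
So this block fails with conditional probability at most $|S|\delta/(2n)$. Taking expectations and summing over blocks, (1) bounds the total failure probability by $\delta$.

*Degree and Runtime.* Step 2(d) adds at most $2k$ edges per point, and Step 3 adds at most $kn$ edges in total. The average out-degree is therefore at most $3k\le12/\varepsilon$.

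Finding the owner of a sample takes $|S|$ distance evaluations. By (1), the algorithm makes at most $2nkL$ evaluations, and these dominate the remaining work. The running time is $O(nkLT)=O(nT\log(n/\delta)/\varepsilon)$. ∎

### 2.3 Tightness of the Degree Bound

Waizer and Danieli [9] show that the order $1/\varepsilon$ in Theorem 1 is optimal for small $\varepsilon\ge n^{-1/2}$, even in Euclidean space. For general distance functions, the argument of Section 2.1 also determines the leading constant. The lower bound below uses a random instance, as do those in [3, 9].

**Lemma 4.** *Fix $\gamma\in(0,1)$ and let $k=\lceil1/\varepsilon\rceil$.*

*(a) Every point set, under every distance function, has a $\gamma$-almost navigable graph of average out-degree at most $k-1+\sum_{j=1}^{k-1}1/j$.*

*(b) For all large $n$, there is an $n$-point metric without ties in which every node needs at least $k-1$ out-edges to be satisfied.*

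*Proof.* (a) Let $D(v)$ be the least number of out-edges that satisfy $v$, and order the points so that $D(v_1)\ge\dots\ge D(v_n)$. The proof of Theorem 1 gives $D(v_j)\le k-1$ for $j\ge k$.

For $j<k$, let $S=\{v_1,\dots,v_j\}$. Some $v\in S$ has $|U_{S,v}|\le n/j$. Edges from $v$ to the other points of $S\cup U_{S,v}$ make progress toward every target, so $D(v_j)\le D(v)\le k-1+n/j$. Summing over $j$ and dividing by $n$ gives the bound.

(b) Choose the distance of each unordered pair independently and uniformly from $[1,2]$. This defines a metric, and almost surely there are no ties.

Fix a set $S$ of $k-1$ points and a point $v\in S$. The events $r\in U_{S,v}$, for $r\notin S$, are independent, and each has probability $1/(k-1)>\varepsilon$. Hoeffding's inequality [5] states that $\Pr[\mathrm{Bin}(m,q)\le(q-t)m]\le e^{-2t^2m}$ for $t>0$. Hence, for large $n$, we have $|U_{S,v}\setminus S|>\varepsilon n$ except with probability $e^{-cn}$, where $c>0$ depends only on $\gamma$. There are at most $n^{k-1}$ pairs $(S,v)$, so for large $n$ some metric has this property for all of them.

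In that metric, suppose $v$ has at most $k-2$ out-neighbors. Choose a set $S$ of size $k-1$ that contains $v$ and its out-neighbors. No point of $U_{S,v}$ lies in $C_v$, so $|C_v|<n-1-\varepsilon n\le\gamma(n-1)$, and $v$ is not satisfied. ∎

The worst-case average degree over all datasets thus lies between $1/\varepsilon-1$ and $1/\varepsilon+\ln(1/\varepsilon)+1$.

## 3 Discussion

Sparse almost navigable graphs exist because any $\lceil1/(1-\gamma)\rceil$ points include one that is satisfied by edges to the others. Applying the same idea to samples, one block at a time, constructs such graphs in near-linear time. We leave open whether the additive logarithmic term in Lemma 4(a) is necessary, and whether the $\log n$ factor in the running time of Theorem 2 can be removed.
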